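# THE TOTAL VARIATION PATH CONTAINS THE LEAST-SQUARES CHANGE-POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation penalty is used in change-point estimation as a convex substitute for least-squares segmentation. We prove that the substitute contains the exact solution. For every data vector, a least-squares change-point is a jump of the total variation estimator whenever the regularization parameter is below one quarter of the fitted jump times the shorter adjacent segment length. The constant is optimal. Hence the two-step method LS-TV\* of Harchaoui and Lévy-Leduc, given enough candidates, *is* the least-squares estimator. We then determine how many candidates are enough, with a bound valid for every signal in Gaussian noise and a limit law for step signals. Finally, we give a version of the method which is exact on all inputs and keeps $O(K\log n)$ candidates on average for $K$ changes, with no condition on their spacings or sizes.

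*Key words and phrases.* Change-point estimation, fused lasso, dynamic programming, safe screening.

## 1. Introduction

Off-line change-point analysis asks where a recorded series switches from one regime to the next. Its basic model is
$$Y_i=u_i^\star+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge2$ and $u^\star$ is, exactly or approximately, a step function. The reference estimator is least squares (LS). It is statistically well understood (Yao and Au, 1989; Lavielle and Moulines, 2000; Boysen et al., 2009), but it is defined by a nonconvex problem, whose classical solution by dynamic programming has quadratic cost.

Harchaoui and Lévy-Leduc (2010) replaced the number of jumps by the total variation, and called the resulting method LS-TV. They also proposed LS-TV\*, which takes the first $K_{\max}$ jumps of the regularization path and runs dynamic programming on these candidates only. In their simulations LS-TV\* was about as accurate as LS. They left open its theory, the selection of the number of changes, and a robust version.

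Later work mostly underlined the differences between the two penalties. Total variation produces spurious jumps between two changes of the same sign (Rojas and Wahlberg, 2014), and it places its jumps with a statistic other than the least-squares one (Cho and Fryzlewicz, 2011). The positive results are approximate: some jump lies within a logarithmic distance of each true change (Lin et al., 2016; Zhang, 2019).

We show that the relation is exact. The least-squares change-points are themselves jumps of the total variation estimator, over an explicit range of the regularization parameter and for all data. They also appear early. For a fixed step signal in Gaussian noise, the number of candidates needed is $s\log n+O_P(\sqrt{\log n})$, where $s$ counts the pairs of consecutive jumps of the same sign. Beyond this number, LS-TV\* and LS coincide.

Section 2 defines the estimators. Section 3 states the inclusion and counts the candidates. Section 4 removes the parameter $K_{\max}$ and incorporates the choice of the number of changes. Section 5 concludes, and the proofs are in Section 6. The Appendix shows that the inclusion fails for the usual convex robust losses.

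## 2. Methodology

We write $(a,b]=\{a+1,\dots,b\}$ and $[a,b]=\{a,\dots,b\}$. For a vector $x$ and an interval $J$, $x(J)$ and $\bar x(J)$ are the sum and the mean of $x$ on $J$. The change-points of $x$ form the set $\mathcal T(x)=\{t:x_t\ne x_{t+1}\}$. They divide $(0,n]$ into the *segments* of $x$.

**2.1. The total variation path.** For $\lambda\ge0$, let $\hat u=\hat u(\lambda)$ minimize
$$\frac12\sum_{i=1}^n(Y_i-u_i)^2+\lambda\sum_{i=1}^{n-1}|u_{i+1}-u_i|.\tag{2}$$
In the notation of Harchaoui and Lévy-Leduc (2010), $\lambda=n\lambda_n/2$. The elements of $\widehat{\mathcal T}(\lambda)=\mathcal T(\hat u(\lambda))$ are called *knots*, and the segments of $\hat u$ are called *blocks*. A knot is *upward* or *downward* according to the sign of its jump. The Karush-Kuhn-Tucker conditions have the following standard form.

**Lemma 1.** *Let $z_j=\sum_{i\le j}(\hat u_i-Y_i)$. Then $z_0=z_n=0$ and $|z_j|\le\lambda$ for all $j$. Moreover, $z_j=\lambda$ at upward knots and $z_j=-\lambda$ at downward knots.*

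The solution is continuous in $\lambda$, and the sets $\widehat{\mathcal T}(\lambda)$ decrease as $\lambda$ increases (Friedman et al., 2007). Each $t\in[1,n-1]$ therefore has an *entry level* $\Lambda(t)\ge0$ such that
$$\widehat{\mathcal T}(\lambda)=\{t:\Lambda(t)>\lambda\},$$
and the direction of the knot $t$ is the same for all $\lambda<\Lambda(t)$. All entry levels can be computed in $O(n\log n)$ operations (Hoefling, 2010).

**2.2. Least squares and LS-TV\*.** An *LS solution* is a minimizer $v$ of
$$\sum_{i=1}^n(Y_i-v_i)^2+\operatorname{pen}(|\mathcal T(v)|),\tag{3}$$
where pen is nondecreasing with values in $[0,\infty]$ and $\operatorname{pen}(0)<\infty$. This covers a prescribed maximal number of changes, as well as the linear penalty $\operatorname{pen}(K)=\beta K$ with $\beta>0$.

Let $t\in\mathcal T(v)$ have jump $\Delta=v_{t+1}-v_t$ and adjacent segments of lengths $l$ and $r$. Its *area* is $|\Delta|\min(l,r)$. We denote by $A(v)$ the smallest area of a change-point of $v$, with $A(v)=\infty$ if there is none.

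Let $\widehat{\mathcal T}_{K_{\max}}$ be the largest of the sets $\widehat{\mathcal T}(\lambda)$ having at most $K_{\max}$ elements. LS-TV\* minimizes (3) under the constraint $\mathcal T(v)\subset\widehat{\mathcal T}_{K_{\max}}$. If one LS solution satisfies this constraint, every output of LS-TV\* is an LS solution.

For the linear penalty we shall use three familiar inequalities (see also Boysen et al., 2009).

**Lemma 2.** *Let $v$ minimize $\sum_i(x_i-v_i)^2+\beta|\mathcal T(v)|$. Let $S$ be a segment of $v$, with level $c=\bar x(S)$, and let $J\subset S$ be a nonempty interval.*

*(i) $|\bar x(J)-c|\le\sqrt{2\beta/|J|}$.*

*(ii) If $J$ and $S$ share an endpoint, then $|\bar x(J)-c|\le\sqrt{\beta(1/|J|-1/|S|)}$.*

*(iii) At each change-point of $v$, $\Delta^2\ge\beta(1/l+1/r)$.*

## 3. Theoretical results

Section 3.1 shows that the LS change-points are knots. Section 3.2 counts the knots which enter the path before them.

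**3.1. Inclusion of the change-point locations.** We begin with a sufficient condition for being a knot. It is a local form of the level-set description of total variation minimizers (Chambolle, 2005).

**Lemma 3.** *Let $m\in\mathbb R$ and $G(j)=\sum_{i\le j}(Y_i-m)$. Suppose that $0\le a<b\le n$ and*
$$\min\{G(a),G(b)\}>\min_{[a,b]}G+2\lambda .$$
*Then some minimizer of $G$ on $[a,b]$ is an upward knot of $\hat u(\lambda)$.*

Call $t$ an *optimal split* of $(a,b]$ if it minimizes, among $a<j<b$, the residual sum of squares of the fit by one constant on $(a,j]$ and one on $(j,b]$. Equivalently, $t$ maximizes the CUSUM statistic on $(a,b]$.

**Theorem 4.** *Let $Y\in\mathbb R^n$ be arbitrary.*

*(i) Let $t$ be an optimal split of $(a,b]$, with $\Delta=\bar Y(t,b]-\bar Y(a,t]\ne0$. Then*
$$\Lambda(t)\ge\tfrac14|\Delta|\min(t-a,\,b-t),\tag{4}$$
*and the knot $t$ has the direction of $\Delta$.*

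*(ii) Every LS solution $v$ satisfies*
$$\mathcal T(v)\subset\widehat{\mathcal T}(\lambda)\qquad\text{for all }\lambda<A(v)/4.\tag{5}$$

*(iii) The constant $1/4$ cannot be increased in (4) or (5).*

No model is involved, so the theorem applies to dependent, heavy-tailed or misspecified data. Part (i) also covers the change-points returned by binary segmentation and its wild and seeded variants (Fryzlewicz, 2014; Kovács et al., 2023), since these are optimal splits.

For the linear penalty, Lemma 2(iii) gives $A(v)\ge\sqrt{\beta I}$ when all segments of $v$ have length at least $I$. Any $\lambda<\sqrt{\beta I}/4$ is then admissible. Note also that, by Lemma 1, $\hat u(\lambda)$ and $\lambda$ determine the sum of $Y$ on each block. In the range (5), the LS problem can thus be solved from the denoised signal alone.

The bound (4) has a converse when the signs of the jumps alternate.

**Proposition 5.** *Let $v$ be an LS solution for the penalty $\beta K$. Let $a<t<b$ be three consecutive change-points of $v$ with alternating signs, let $\Delta$ be the jump at $t$, and put $l=t-a$, $r=b-t$. Then*
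$$\min\{\Lambda(a),\Lambda(t),\Lambda(b)\}\le\frac{|\Delta|\,lr}{2(l+r)}+\sqrt{\frac{\beta\max(l,r)}2}.\tag{6}$$

The same path also contains the maximum likelihood change-points for Poisson counts, binary data, or Gaussian variances (taking the squared observations as $Y$). Consider densities $\exp\{\eta y-\Psi(\eta)\}$, where $\Psi$ is differentiable and strictly convex on an open parameter interval. Write $\mathrm{KL}(\eta,\eta')=\Psi(\eta')-\Psi(\eta)-(\eta'-\eta)\Psi'(\eta)$.

**Proposition 6.** *Suppose that $(t,\eta_1,\eta_2)$ maximizes the one-change likelihood on $(a,b]$, with $\eta_1\ne\eta_2$. Then*
$$\Lambda(t)\ge\frac{\min\{(t-a)\,\mathrm{KL}(\eta_1,\eta_2),\ (b-t)\,\mathrm{KL}(\eta_2,\eta_1)\}}{2|\eta_2-\eta_1|}.$$

Lemma 3 further gives the accuracy of the knots as estimators of the true locations.

**Proposition 7.** *In (1), let the $\varepsilon_i$ be independent, with $\mathbb Ee^{\nu\varepsilon_i}\le e^{\sigma^2\nu^2/2}$ for all $\nu$. Suppose that $u^\star$ equals $\mu$ on $(t^\star-I,t^\star]$ and $\mu+\Delta$ on $(t^\star,t^\star+I]$, and is arbitrary elsewhere. Let $0<\delta<1$ and $x>0$. With probability at least*
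$$1-2e^{-\delta^2\Delta^2I/(8\sigma^2)}-2e^{-\Delta^2x/(8\sigma^2)},$$
*there is a knot within distance $x$ of $t^\star$ for every $\lambda<(1-\delta)|\Delta|I/4$.*

*Discussion and related works.* The distance in Proposition 7 is $O_P(\sigma^2/\Delta^2)$, the optimal order for $|\Delta|\lesssim\sigma$ (see Verzelen et al., 2023). For comparison, take $\sigma=1$. Harchaoui and Lévy-Leduc (2010) need a distance of larger order than $\log n/\Delta^2+\lambda/|\Delta|$. Lin et al. (2016) obtain $\log n\log\log n/\Delta^2$, and Zhang (2019) obtains $\log n/\Delta^2$. Thus neither the logarithms nor the term in $\lambda$ are needed.

Three earlier facts are close to Theorem 4. First, an optimal split lies on the convex hull of the cumulative sums over its own interval. Romano et al. (2023, 2026) use this for pruning, and our proof starts from the same observation. That hull depends on the unknown neighbouring change-points, whereas (5) provides one global candidate set. Second, under a monotonicity constraint, the best fit with $K$ jumps only uses jumps of the isotonic regression (Haiminen et al., 2008; Gao et al., 2020). Theorem 4 is a counterpart with no shape constraint. Third, in image segmentation, Cai et al. (2019) obtain partial minimizers of the two-phase model, and of a modified multiphase model, by thresholding a total variation solution. Statement (5) concerns global minimizers, with any number of levels, over a whole range of $\lambda$.

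**3.2. The number of candidates.** From now on we assume:

(**G**) The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

The vector $u^\star$ is arbitrary. To measure its complexity, fix a minimizer $v^\circ$ of the noiseless criterion $\sum_i(u_i^\star-v_i)^2+\sigma^2|\mathcal T(v)|$, and put $K^\circ=|\mathcal T(v^\circ)|$. If $u^\star$ has $K^\star$ change-points and total variation $V$, then (see Section 6)
$$K^\circ\le\min\{K^\star,\ (nV^2/\sigma^2)^{1/3}\}.\tag{7}$$
Let $D(t)$ be the distance from $t$ to $\mathcal T(v^\circ)\cup\{0,n\}$. The letter $C$ denotes absolute constants. We first bound the number of knots at one scale, then sum over scales.

**Lemma 8.** *Let $d\ge1$ be an integer, and let $(a,a+3d]$ lie in a segment of $v^\circ$. Then*
$$\mathbb E\,\#\{t\in(a+d,a+2d]:\Lambda(t)>\sigma\sqrt d\}\le C.$$

**Lemma 9.** *For $0<\alpha\le1$ and $0<\lambda\le\infty$,*
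$$\mathbb E\,\#\Big\{t:\Lambda(t)^2>\min\Big(\lambda^2,\frac{\alpha\sigma^2D(t)}2\Big)\Big\}\le C\Big\{\frac{(K^\circ+1)\log n}{\alpha}+\frac{n\sigma^2}{\lambda^2}\Big\}.$$

**Theorem 10.** *Under (G), for every $u^\star\in\mathbb R^n$ and $\lambda>0$,*
$$\mathbb E|\widehat{\mathcal T}(\lambda)|\le C\Big\{(K^\circ+1)\log n+\frac{n\sigma^2}{\lambda^2}\Big\}.\tag{8}$$
*For every $A>0$ and $K_{\max}\ge1$, the following holds with probability at least*
$$1-\frac{C}{K_{\max}}\Big\{(K^\circ+1)\log n+\frac{n\sigma^2}{A^2}\Big\}.\tag{9}$$
*Simultaneously for all penalties, if (3) has a solution $v$ with $A(v)\ge A$, then LS-TV\* returns an exact solution of (3).*

Neither term in (9) can be removed. We treat the second one first.

**Proposition 11.** *Under (G), for every $u^\star$ and $\lambda\ge\sigma$, the variable $|\widehat{\mathcal T}(\lambda)|$ stochastically dominates a binomial variable with parameters $\lfloor n\sigma^2/(4\lambda^2)\rfloor$ and $p_0=\mathbb P(|\mathcal N(0,1)|>2\sqrt2)$.*

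Suppose that $l$ and $r$ are comparable in Proposition 5 and that $t$ has area $O(A)$. By Lemma 2(iii), the right-hand side of (6) is then $O(A)$. For $\sigma\le A=o(\sigma\sqrt n)$, Proposition 11 shows that, outside an event of vanishing probability, the three change-points cannot all be reached with fewer than a constant times $n\sigma^2/A^2$ candidates.

For the first term we obtain the exact constant and the fluctuations. Fix $K^\star\ge1$, numbers $0=\tau_0<\dots<\tau_{K^\star+1}=1$, and levels $\mu_1,\dots,\mu_{K^\star+1}$ with $\mu_k\ne\mu_{k+1}$. Put $t_k^\star=\lfloor n\tau_k\rfloor$, and let $u^\star=\mu_k$ on $(t_{k-1}^\star,t_k^\star]$. Let $s$ be the number of $k\in[2,K^\star]$ for which $\mu_k$ lies between $\mu_{k-1}$ and $\mu_{k+1}$. The LS solution with $K^\star$ changes is almost surely unique. Let $N_n$ be the least $K_{\max}$ for which LS-TV\* returns it.

**Theorem 12.** *Assume (G), with $\sigma$ fixed. If $s=0$, then $N_n=O_P(1)$. If $s\ge1$, then*
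$$\frac{N_n-s\log n}{\sqrt{s\log n}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$

With $K_{\max}\sim c\log n$, the probability that LS-TV\* equals LS therefore tends to one if $c>s$, and to zero if $c<s$. In the first case, every limit theorem for LS holds for LS-TV\*. The Blocks signal used by Harchaoui and Lévy-Leduc has $K^\star=11$ and $s=1$, which is consistent with the agreement they observed at $K_{\max}=30$.

*Discussion and related works.* The expected number of blocks equals the degrees of freedom of (2) (Tibshirani and Taylor, 2011), so (8) bounds that quantity for every signal. Counting jumps through Stein's identity goes back to Meyer and Woodroofe (2000) for isotonic regression. Lemma 8 uses the identity locally, together with a control of level sets related to the pointwise bounds of Zhang (2019). The factor $s$ measures the cost of the staircase effect of Rojas and Wahlberg (2014).

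## 4. An enhanced version of LS-TV\*

The term $n\sigma^2/A^2$ arises because the path ranks changes by their area, while their significance depends on $\Delta^2\min(l,r)$. A short, high segment may thus enter after many noise knots. We correct this by comparing $\Lambda(t)$ with the scale at which a change is visible around $t$. We use the penalty $\beta K$, so the number of changes is selected as well.

Fix an integer $p\ge10$, and put
$$\theta=1-3/\sqrt p,\qquad \mathcal L=\{\lceil(1+1/p)^j\rceil:j\ge0\}.$$
Let $\mathcal G_t$ be the set of pairs $(l,r)\in\mathcal L^2$ with $l\le t$, $r\le n-t$ and $\max(l,r)\le p\min(l,r)$. It has at most $C_p\log n$ elements, where $C_p$ depends only on $p$. Such geometric grids are standard in multiscale scanning (e.g. Kovács et al., 2023). Set
$$Q_t(l,r)=\frac{|\bar Y(t,t+r]-\bar Y(t-l,t]|}{\sqrt{1/l+1/r}}.$$
The method has three steps.

1. Compute the entry levels $\Lambda(t)$.
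2. Let $\mathcal S$ be the set of $t$ for which some $(l,r)\in\mathcal G_t$ satisfies
$$Q_t(l,r)\ge\theta\sqrt\beta\qquad\text{and}\qquad16\,\Lambda(t)^2\ge\beta\min(l,r).\tag{10}$$
3. Minimize (3) by dynamic programming under the constraint $\mathcal T(v)\subset\mathcal S$.

With cumulative sums, this takes $O(C_p\,n\log n+|\mathcal S|^2)$ arithmetic operations.

**Theorem 13.** *(i) For every $Y\in\mathbb R^n$ and $\beta>0$, the set $\mathcal S$ contains all change-points of all LS solutions for the penalty $\beta K$. The method is therefore always exact.*

*(ii) Under (G), for every $u^\star\in\mathbb R^n$, if $x=\theta\sqrt\beta/\sigma-2\ge0$, then*
$$\mathbb E|\mathcal S|\le C_p\{K^\circ+1+ne^{-x^2/2}\}\log n.$$

Take $\beta\ge b\sigma^2\log n$ and $n$ large. If $b>2$, choosing $p$ with $\theta^2b>2$ gives $\mathbb E|\mathcal S|=O((K^\circ+1)\log n)$. If only $b>1$, which includes Schwarz's choice $b=2$, choose $p$ with $\theta^2b>1$. The total cost is then $O_P(n\log n)$ whenever $K^\circ=O(\sqrt{n/\log n})$. By (7), this covers all step signals with that many changes, and all signals with $V/\sigma$ bounded.

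For comparison, the linear expected cost of PELT is established for a number of changes proportional to $n$ (Killick et al., 2012). Functional and geometric pruning are observed to be nearly linear much more widely (Maidstone et al., 2017; Romano et al., 2026). We claim no advantage over these methods in practical speed. Theorem 13 says that the search can be safely reduced, before any dynamic programming, to a set whose size is within a logarithmic factor of the complexity of the signal.

## 5. Conclusion and prospects

Used as a screening step, total variation loses nothing against least squares. The inclusion is deterministic, and the noise only affects the number of additional candidates. This supplies the theory of LS-TV\* that its authors asked for, in the form of an identity between estimators.

Two questions remain. Our counting results use Gaussian noise, and it would be useful to extend them to dependent errors. It is also natural to ask whether some other convex path contains the robust segmentations, since the obvious candidate does not (see the Appendix).

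## 6. Proofs

*Proof of Lemma 2.* Replacing $c$ by $\bar x(J)$ on $J$ adds at most two change-points and lowers the residual sum of squares by $|J|(\bar x(J)-c)^2$. This gives (i). In (ii) we may assume $J\ne S$. Fitting separate means on $J$ and $S\setminus J$ adds at most one change-point and gains $(\bar x(J)-c)^2/(1/|J|-1/|S|)$. For (iii), merging two adjacent segments removes at least one change-point and costs $\Delta^2/(1/l+1/r)$. □

*Proof of Lemma 3.* Put $U(j)=\sum_{i\le j}(\hat u_i-m)=G(j)+z_j$, and let $t$ minimize $G$ on $[a,b]$. By Lemma 1,
$$U(a)\ge G(a)-\lambda>G(t)+\lambda\ge U(t),$$
and likewise $U(b)>U(t)$. The smallest minimizer $j$ of $U$ on $[a,b]$ therefore satisfies $a<j<b$ and $U(j-1)>U(j)\le U(j+1)$. This means $\hat u_j<m\le\hat u_{j+1}$, so $j$ is an upward knot and $z_j=\lambda$. Consequently
$$G(j)+\lambda=U(j)\le U(t)\le G(t)+\lambda,$$
and $j$ minimizes $G$ on $[a,b]$. □

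*Proof of Theorem 4.* (i) Changing $Y$ into $-Y$ if necessary, assume $\Delta>0$. Let $c_1=\bar Y(a,t]$ and $c_2=\bar Y(t,b]$, and define $G$ with $m=(c_1+c_2)/2$. Then
$$G(a)-G(t)=\frac{(t-a)\Delta}2,\qquad G(b)-G(t)=\frac{(b-t)\Delta}2.\tag{11}$$
Since $(y-c_1)^2-(y-c_2)^2=2\Delta(y-m)$, moving the split from $t$ to $j$ while keeping both levels changes the residual sum of squares by $2\Delta\{G(j)-G(t)\}$. Thus $G(j)\ge G(t)$ for $a<j<b$.

If equality holds, the fit $(j,c_1,c_2)$ is optimal too, so $\bar Y(a,j]=c_1$. Then
$$(j-a)(c_1-m)=G(j)-G(a)=G(t)-G(a)=(t-a)(c_1-m),$$
and $j=t$. Together with (11), this shows that $t$ is the only minimizer of $G$ on $[a,b]$. By (11) and Lemma 3, $t$ is an upward knot whenever $\lambda<\Delta\min(t-a,b-t)/4$.

(ii) Let $(a,t]$ and $(t,b]$ be adjacent segments of $v$. Replacing $v$ on $(a,b]$ by another fit with one split does not increase $|\mathcal T(v)|$. So $t$ is an optimal split of $(a,b]$, the two levels are the empirical means, and (i) applies.

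(iii) Let $Y$ consist of four pieces of length $l$ with values $1,0,1,0$. For all small $\beta$, the LS solution is $v=Y$, and $A(v)=l$. Proposition 5, whose proof does not use (iii), bounds the smallest of the three entry levels by $l/4+\sqrt{\beta l/2}$. Let $\beta\to0$. □

*Proof of Proposition 5.* Assume $\Delta>0$, and let $\lambda$ be smaller than the three entry levels. By Theorem 4(i), $t$ is an upward knot, and $a$ and $b$ are downward knots. The first downward knot after $t$ ends a block $B_2\subset(t,b]$ which is a local maximum of $\hat u$. The last downward knot before $t$ starts a block $B_1\subset(a,t]$ which is a local minimum. The value of $\hat u$ on $B_1$ is smaller than its value on $B_2$.

Let $m=\bar Y(a,b]$. Either $\hat u\ge m$ on $B_2$ or $\hat u\le m$ on $B_1$. In the first case, put $c_2=\bar Y(t,b]$, so that $c_2-m=\Delta l/(l+r)$. Lemmas 1 and 2(i) give
$$2\lambda=Y(B_2)-\hat u(B_2)\le|B_2|\{\bar Y(B_2)-m\}\le r(c_2-m)+\sqrt{2\beta r}.$$
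The second case is symmetric, and (6) follows. □

*Proof of Proposition 6.* By symmetry, assume $\eta_1<\eta_2$. The likelihood equations give $c_1=\bar Y(a,t]=\Psi'(\eta_1)$ and $c_2=\bar Y(t,b]=\Psi'(\eta_2)$. Define $G$ with
$$m=\frac{\Psi(\eta_2)-\Psi(\eta_1)}{\eta_2-\eta_1},$$
so that $c_1<m<c_2$. Moving the split to $j$ lowers the log-likelihood by $(\eta_2-\eta_1)\{G(j)-G(t)\}$. As in the proof of Theorem 4(i), $t$ is the only minimizer of $G$ on $[a,b]$. Finally,
$$G(a)-G(t)=\frac{(t-a)\mathrm{KL}(\eta_1,\eta_2)}{\eta_2-\eta_1},\qquad G(b)-G(t)=\frac{(b-t)\mathrm{KL}(\eta_2,\eta_1)}{\eta_2-\eta_1},$$
and Lemma 3 concludes. □

*Proof of Proposition 7.* Assume $\Delta>0$, and define $G$ with $m=\mu+\Delta/2$. On each side of $t^\star$,
$$G(t^\star\pm j)-G(t^\star)=\Delta j/2+E_j^\pm,\qquad0\le j\le I,$$
where $E_j^\pm$ is a sum of $j$ independent sub-Gaussian variables. Chernoff's bound gives
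$$\mathbb P(E_I^\pm<-\delta\Delta I/2)\le e^{-\delta^2\Delta^2I/(8\sigma^2)}.$$
With $\nu=\Delta/(2\sigma^2)$, the process $\exp(-\nu E_j^\pm-\nu^2\sigma^2j/2)$ is a positive supermartingale started at one. It is at least $e^{\Delta^2j/(8\sigma^2)}$ when $\Delta j/2+E_j^\pm\le0$. By the maximal inequality, the latter happens for some $j\ge x$ with probability at most $e^{-\Delta^2x/(8\sigma^2)}$.

Outside these four events, Lemma 3 applies on $[t^\star-I,t^\star+I]$ for every $\lambda<(1-\delta)\Delta I/4$, and all minimizers of $G$ there are within distance $x$ of $t^\star$. □

*Proof of (7).* Comparing $v^\circ$ with $u^\star$ in the noiseless criterion gives $K^\circ\le K^\star$. Let $\Delta_k$ be the jumps of $v^\circ$, and $l_k$ the lengths of the segments to their left. The levels of $v^\circ$ are means of $u^\star$, so $\sum_k|\Delta_k|\le V$. By Lemma 2(iii), $\Delta_k^2l_k\ge\sigma^2$. Hölder's inequality gives
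$$K^\circ\sigma^{2/3}\le\sum_k|\Delta_k|^{2/3}l_k^{1/3}\le V^{2/3}n^{1/3}.\qquad\square$$

*Proof of Lemma 8.* Rescaling and subtracting a constant, we may assume that $\sigma=1$ and that $v^\circ$ vanishes on $W=(a,a+3d]$. Let $W_0=(a+d,a+2d]$, $\lambda=\sqrt d$, and
$$H=2+\max_{J\subset W}\frac{|\varepsilon(J)|}{(d|J|)^{1/4}},$$
where the maximum is over nonempty intervals. By Brownian scaling, $H-2$ is stochastically dominated by the $1/4$-Hölder seminorm of Brownian motion on a time interval of length 3. This seminorm has finite moments of all orders, so $\mathbb EH^9\le C$. Lemma 2(i) gives $|u^\star(J)|\le\sqrt{2|J|}\le2(d|J|)^{1/4}$. Therefore
$$\max\{|Y(J)|,|\varepsilon(J)|\}\le H(d|J|)^{1/4}\qquad\text{for all intervals }J\subset W.\tag{12}$$

Fix $m>0$. Let $J$ be a maximal subinterval of $W$ on which $\hat u>m$, and suppose that $J$ meets $W_0$. We claim that
$$|J|\ge16d/H^4.\tag{13}$$
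If $J$ contains the first or last point of $W$, then $|J|>d$, and (13) holds because $H\ge2$. Otherwise, $J$ has an upward knot on its left and a downward knot on its right. Lemma 1 then gives $Y(J)=\hat u(J)+2\lambda>2\sqrt d$, and (13) follows from (12).

There are thus at most $3H^4/16$ such intervals. For each of them, Lemma 1, (12) and (13) give
$$m|J|<\hat u(J)\le Y(J)+2\sqrt d\le2H(d|J|)^{1/4}.$$
Using (13) again, we get $m<H^4/(4\sqrt d)$. Integrating over the levels,
$$\Big|\sum_{i\in W_0}\varepsilon_i\max(\hat u_i,0)\Big|=\Big|\int_0^\infty\sum_J\varepsilon(J\cap W_0)\,dm\Big|\le\frac{H^4}{4\sqrt d}\cdot\frac{3H^4}{16}\cdot H\sqrt d .$$
The negative part of $\hat u$ is treated in the same way. Hence $|\sum_{i\in W_0}\varepsilon_i\hat u_i|\le H^9$.

The map $Y\mapsto\hat u$ is a proximal map, so it is Lipschitz. Let $B(i)$ be the block containing $i$. On each of the finitely many sets where the knots and their directions are fixed, Lemma 1 shows that $\hat u_i-\bar Y(B(i))$ is constant. Thus $\partial\hat u_i/\partial Y_i=1/|B(i)|$ almost everywhere, and Stein's identity yields
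$$\mathbb E\sum_{i\in W_0}\frac1{|B(i)|}=\mathbb E\sum_{i\in W_0}\varepsilon_i\hat u_i\le\mathbb EH^9\le C.$$
If $W_0$ contains $N$ knots, it contains at least $N-1$ whole blocks. Each contributes one to the sum on the left, so $\mathbb EN\le C+1$. □

*Proof of Lemma 9.* Take $\sigma=1$. If $\lambda<1$, the count is at most $n\le n/\lambda^2$. Assume $\lambda\ge1$, and put $h(t)=\min(\lambda^2,\alpha D(t)/2)$. The points with $h(t)<1$ satisfy $D(t)<2/\alpha$, so there are at most $5(K^\circ+2)/\alpha$ of them.

To every other $t$, attach the largest $d\in\{1,2,4,\dots\}$ with $d\le h(t)$, and the dyadic interval $(kd,(k+1)d]$ containing $t$. Since $2d\le D(t)$, the tripled interval
$$((k-1)d,(k+2)d]\subset(t-2d,t+2d]$$
lies in a segment of $v^\circ$. Also, $\Lambda(t)^2>h(t)$ implies $\Lambda(t)>\sqrt d$. By Lemma 8, it suffices to count the distinct attached intervals, which are deterministic.

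At most one value of $d$ exceeds $\lambda^2/2$, and it accounts for at most $2n/\lambda^2$ intervals. For any other value, $2d>h(t)$ forces $D(t)<4d/\alpha$. This leaves at most $10(K^\circ+2)/\alpha$ intervals of length $d$. There are at most $\log_2n$ values of $d$. □

*Proof of Theorem 10.* Lemma 9 with $\alpha=1$ gives (8). Take $\lambda=A/5$. By Markov's inequality, $|\widehat{\mathcal T}(\lambda)|\le K_{\max}$ with probability at least (9). On this event $\widehat{\mathcal T}(\lambda)\subset\widehat{\mathcal T}_{K_{\max}}$, and (5) applies to every LS solution with $A(v)\ge A$. □

*Proof of Proposition 11.* Let $d=\lceil\lambda^2/\sigma^2\rceil\le2\lambda^2/\sigma^2$. If $\hat u$ is constant on $(a,a+2d]$, then
$$|Y(a+d,a+2d]-Y(a,a+d]|=|z_{a+2d}-2z_{a+d}+z_a|\le4\lambda.$$
The difference on the left is Gaussian with variance $2d\sigma^2\ge2\lambda^2$. Whatever its mean, its modulus exceeds $4\lambda$ with probability at least $p_0$. These events are independent over $\lfloor n/(2d)\rfloor$ disjoint windows, and each forces a knot inside its window. □

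*Proof of Theorem 12.* We use two known results.

(a) In the present setting, the LS change-points satisfy $\hat t_k-t_k^\star=O_P(1)$ (Yao and Au, 1989; Lavielle and Moulines, 2000).

(b) Consider a random walk with $L$ i.i.d. continuous increments. The number of linear pieces of its greatest convex minorant is distributed as a sum of independent Bernoulli variables with parameters $1,1/2,\dots,1/L$ (Sparre Andersen, 1954).

By (a), the fitted levels converge to the $\mu_k$. By Theorem 4, there is a constant $\kappa>0$ such that $\min_k\Lambda(\hat t_k)>\kappa n$ with probability tending to one. Choose $\lambda\ge\kappa n$ just below this minimum, so that $N_n=|\widehat{\mathcal T}(\lambda)|$. With probability tending to one, each $\hat t_k$ is then a knot with the direction of the true jump.

Fix a fitted segment $(a,b]$. Let $(a^\star,b^\star]$ be the corresponding true segment and $\mu$ its level. By (a) and Kolmogorov's inequality,
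$$\max_{J\subset(a,b]}\big|Y(J)-\mu|J|\big|=O_P(\sqrt n).$$
We may therefore assume that this maximum is at most $\kappa n/2$. If a block $B\subset(a,b]$ is a local maximum of $\hat u$, possibly at an end of the sample, then $Y(B)-\hat u(B)\ge\lambda$ by Lemma 1. Since $|B|\le n$, and by symmetry for minima, we have within $(a,b]$
$$\hat u\le\mu-\kappa/2\ \text{ on local maxima},\qquad\hat u\ge\mu+\kappa/2\ \text{ on local minima}.\tag{14}$$

*Peaks and valleys.* Suppose that $a$ is an upward knot or $0$, and that $b$ is a downward knot or $n$. The highest block in $(a,b]$ is a local maximum, so $\hat u\le\mu-\kappa/2$ on $(a,b]$. An upward knot $t$ with $a<t<b$ satisfies $z_t\ge z_a$, and hence
$$Y(a,t]\le\hat u(a,t]\le(\mu-\kappa/2)(t-a).$$
By (a) and the strong law of large numbers, the largest $t$ with this property satisfies $t-a=O_P(1)$. A downward knot satisfies $z_b\ge z_t$, so in the same way all downward knots are within $O_P(1)$ of $b$. The segment thus contains $O_P(1)$ knots. Valleys are symmetric.

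*Steps.* There remain $s$ segments whose two ends have the same direction, say upward. A downward knot between $a$ and $b$ would lie between a local maximum and a lower local minimum, both in $(a,b]$. This contradicts (14), so $\hat u$ is nondecreasing on $(a,b]$.

The function $j\mapsto\hat u(a,j]$ is therefore convex. As $z_j\le\lambda=z_a$, it lies below $j\mapsto Y(a,j]$, with equality at $a$, at $b$ and at every knot. It is thus the greatest convex minorant of the cumulative sums on $[a,b]$, and the knots are its vertices.

We now replace $[a,b]$ by $[a^\star,b^\star]$. Let $Z$ be the cumulative sum of $Y_i-\mu$, normalized by $Z(a^\star)=0$, and fix $\delta>0$. Choose constants $M$ and $M'$ such that, with probability at least $1-\delta$ for large $n$,
$$|a-a^\star|\le M,\qquad|b-b^\star|\le M,\qquad\max_{|j-a^\star|\le M}|Z(j)|\le M'.$$
A centered Gaussian walk is unbounded below. We can thus fix $0<\eta\le1$ so small that, with probability at least $1-\delta$ for large $n$, the function $F(j)=Z(j)+\eta(j-a^\star)$ goes below $-M-M'$ on $[a^\star,b^\star]$.

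Within distance $M$ of $a^\star$ we have $F\ge-M-M'$. Within distance $M$ of $b^\star$, $F$ tends to $+\infty$ in probability. So, with probability at least $1-3\delta$ for large $n$, $F$ has the same unique minimizer $j^-$ on $[a,b]$ and on $[a^\star,b^\star]$. This point is a vertex of both minorants, and $j^--a^\star=O_P(1)$ because $F$ has positive drift. Symmetrically, there is a common vertex $j^+$ with $b^\star-j^+=O_P(1)$. The two minorants coincide between $j^-$ and $j^+$. As $\delta$ is arbitrary, their numbers of pieces differ by $O_P(1)$.

Altogether, $N_n=P_1+\dots+P_s+O_P(1)$, where the $P_i$ count the pieces of the minorants (or, for downward steps, the majorants) on $s$ disjoint true segments. These variables are independent. By (b), each is a sum of independent Bernoulli variables, with mean and variance $\log n+O(1)$. Lindeberg's theorem concludes. □

*Proof of Theorem 13.* (i) Let $t$ be a change-point of an LS solution, with jump $\Delta$ and adjacent lengths $l\le r$; the other case is symmetric. Let $l'$ be the largest element of $\mathcal L$ not exceeding $l$. Let $r'$ be the largest one not exceeding $w=\min(r,pl')$. Then $l'\le r'\le pl'$, so $(l',r')\in\mathcal G_t$. By Theorem 4 and Lemma 2(iii),
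$$16\Lambda(t)^2\ge\Delta^2l^2\ge\beta l\ge\beta l',$$
which is the second condition in (10).

Put $q=1/l+1/r$ and $q'=1/l'+1/r'$. Rounding an integer down to $\mathcal L$ divides it by at most $1+1/p$. Hence
$$\frac1{l'}-\frac1l\le\frac1{pl'},\qquad\frac1{r'}-\frac1w\le\frac1{pr'}.$$
Since also $1/w-1/r\le1/(pl')$, we get $q'-q\le2q'/p$. By Lemma 2(ii), shortening the two segments to lengths $l'$ and $r'$ changes the difference of their means by at most
$$\sqrt{\beta(1/l'-1/l)}+\sqrt{\beta(1/r'-1/r)}\le\sqrt{2\beta(q'-q)}.$$
As $|\Delta|\ge\sqrt{\beta q}$,
$$Q_t(l',r')\ge\sqrt\beta\,\frac{\sqrt q-\sqrt{2(q'-q)}}{\sqrt{q'}}\ge\sqrt\beta\Big(\sqrt{1-2/p}-\frac2{\sqrt p}\Big)\ge\theta\sqrt\beta .$$
Thus $t\in\mathcal S$.

(ii) Let $t\in\mathcal S$, and let $(l,r)$ satisfy (10). Suppose first that $\max(l,r)\le D(t)$. Then $(t-l,t+r]$ lies in a segment of $v^\circ$. By Lemma 2(i), the statistic $Q_t(l,r)$ computed from $u^\star$ is at most $2\sigma$. The same statistic computed from $\varepsilon$ is therefore at least $\sigma x$. For given $(t,l,r)$, this has probability at most $2e^{-x^2/2}$. Such points contribute at most $C_p\,ne^{-x^2/2}\log n$ to $\mathbb E|\mathcal S|$.

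Otherwise, since $\beta\ge4\sigma^2$,
$$D(t)<p\min(l,r)\le16p\Lambda(t)^2/\beta\le4p\Lambda(t)^2/\sigma^2 .$$
Lemma 9, with $\lambda=\infty$ and $\alpha=1/(2p)$, bounds the expected number of these points by $Cp(K^\circ+1)\log n$. □

## Appendix

**Discussion of robust losses.** Replace the squared loss in (2) and (3) by a loss $\rho$ that is even, convex, Lipschitz and not constant, such as the absolute value or Huber's loss. Normalize it so that $\rho(0)=0$ and $\rho(x)/|x|\to1$ at infinity. The inclusion then fails, however long the segments are.

**Proposition 14.** *There is $R>0$ such that the following holds for every $L\ge7$. Let*
$$Y=R\,(\underbrace{0,\dots,0}_{L},6,6,1,9,4,4,\underbrace{10,\dots,10}_{L}),\qquad t=L+3.$$
*Then $t$ is the only optimal split of $(0,n]$ for the loss $\rho$. For $\lambda>1$, no minimizer of $\sum_i\rho(u_i-Y_i)+\lambda\sum_i|u_{i+1}-u_i|$ jumps at $t$.*

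*Proof.* The split $t$ with levels $0$ and $10R$ costs at most $26R$. To bound the cost of another split from below, keep only the twenty central observations. For the absolute loss, the splits $L,\dots,L+6$ then cost $R$ times $30,32,34,26,34,32,30$. Any other split leaves the six central values in one piece with seven zeros or seven tens, and costs at least $30R$. The levels may be taken between $0$ and $10R$, and $\rho(Rx)/R\to|x|$ uniformly on bounded sets. This proves the first claim for large $R$, uniformly in $L$.

Enlarge $R$ so that all subgradients of $\rho$ at points $x\ge R$ exceed $1/2$. For a minimizer $u$, the conclusions of Lemma 1 hold with $z_j=\sum_{i\le j}g_i$, for some $g_i\in\partial\rho(u_i-Y_i)$. As $|g_i|\le1$, jumps of opposite directions are at distance at least $2\lambda>2$.

Suppose that $t$ is an upward jump. Then $u$ is nondecreasing on $[t-2,t+3]$. If $u_{t+1}\ge5R$, then $g_{t+2},g_{t+3}>1/2$, so $z_{t+3}>z_t=\lambda$. Otherwise $u_t<5R$, so $g_{t-2},g_{t-1}<-1/2$ and $z_{t-3}>\lambda$. Both are impossible.

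Suppose that $t$ is a downward jump. Then $z_t=-\lambda$ gives $g_t\le0\le g_{t+1}$. Hence $u_t<2R$ and $u_{t+1}>8R$, a contradiction. □

## References

Boysen, L., A. Kempe, V. Liebscher, A. Munk, and O. Wittich (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist. 37*, 157–183.

Cai, X., R. Chan, C.-B. Schönlieb, G. Steidl, and T. Zeng (2019). Linkage between piecewise constant Mumford-Shah model and ROF model and its virtue in image segmentation. *SIAM J. Sci. Comput. 41*; arXiv:1807.10194.

Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. In *EMMCVPR*, LNCS 3757, 136–152.

Cho, H. and P. Fryzlewicz (2011). Multiscale interpretation of taut string estimation and its connection to Unbalanced Haar wavelets. *Stat. Comput. 21*, 671–681.

Friedman, J., T. Hastie, H. Höfling, and R. Tibshirani (2007). Pathwise coordinate optimization. *Ann. Appl. Stat. 1*, 302–332.

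Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Ann. Statist. 42*, 2243–2281.

Gao, C., F. Han, and C.-H. Zhang (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist. 48*, 629–654.

Haiminen, N., A. Gionis, and K. Laasonen (2008). Algorithms for unimodal segmentation with applications to unimodality detection. *Knowl. Inf. Syst. 14*, 39–57.

Harchaoui, Z. and C. Lévy-Leduc (2010). Multiple change-point estimation with a total variation penalty. *J. Amer. Statist. Assoc. 105*, 1480–1493.

Hoefling, H. (2010). A path algorithm for the fused lasso signal approximator. *J. Comput. Graph. Statist. 19*, 984–1006.

Killick, R., P. Fearnhead, and I. A. Eckley (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc. 107*, 1590–1598.

Kovács, S., P. Bühlmann, H. Li, and A. Munk (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika 110*, 249–256.

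Lavielle, M. and E. Moulines (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal. 21*, 33–59.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Maidstone, R., T. Hocking, G. Rigaill, and P. Fearnhead (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput. 27*, 519–533.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist. 28*, 1083–1104.

Rojas, C. R. and B. Wahlberg (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Romano, G., I. A. Eckley, P. Fearnhead, and G. Rigaill (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res. 24*.

Romano, G., A. Liehrmann, P. Fearnhead, and G. Rigaill (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

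Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand. 2*, 195–223.

Tibshirani, R. J. and J. Taylor (2011). The solution path of the generalized lasso. *Ann. Statist. 39*, 1335–1371.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Ann. Statist. 51*, 1586–1610.

Yao, Y.-C. and S. T. Au (1989). Least-squares estimation of a step function. *Sankhyā A 51*, 370–381.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.
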